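\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Smoothness Threshold for Model-Free Pathwise\\
Policy Gradients in Discrete Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathwise gradient estimators for discrete actions, such as the Relaxed Policy Gradient of Levy and Ermon, need the Jacobian of the dynamics, which must be learned from the same episodes. We determine when this can save samples. Consider unknown deterministic dynamics of H\"older smoothness $s$, controlled in $N$ steps of length $1/N$, and suppose that the directions relevant to the gradient are spanned by Lie brackets of at most $k$ actions. For large $N$, the minimax number of on-policy episodes needed to estimate the policy gradient to accuracy $\eps$ is $\Theta(\eps^{-2})$ if $s\ge k-\frac12$, and $\Theta(N\eps^{-2})$ if $s<k-\frac12$. Below the threshold, plain REINFORCE is optimal: in the worst case, no critic or learned model improves on it by more than a constant factor. Strictly above it, a \emph{single} episode determines the gradient from its initial state as $N\to\infty$, and the optimal mean squared error is of order $N^{2(k-s)-1}$ for $s\le k$. For real-analytic dynamics, one episode suffices with no controllability assumption. The estimator applies the score function method to commutators of actions that occur by chance, and passes the resulting Jacobians to a pathwise recursion.
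\end{abstract}

\section{Introduction}

A controller that acts $N$ times per episode pays a factor $N$ in the variance of REINFORCE \cite{williams}, even when the underlying physical task stays the same \cite{munos}. Pathwise estimators avoid this factor by differentiating the dynamics. Levy and Ermon \cite{levy} use this idea for discrete actions. Their Relaxed Policy Gradient (RPG) is pathwise in the state and uses a score function for the action, and they report large gains in sample complexity on classical control tasks.

RPG needs the derivative of the dynamics with respect to the state. An agent without a model has to estimate it, and Levy and Ermon point out that a good fit of the dynamics need not give a good fit of this derivative. It is therefore unclear whether hybrid methods remove the factor $N$ or only move it into the estimation of the model. The difficulty is greatest in underactuated systems, where a change of action barely moves the state in most directions.

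We settle this question in the minimax sense. The answer depends on the smoothness $s$ of the dynamics and on the \emph{depth} $k$ of the task, which is roughly the number of integrators between the action and the most remote state variable. We prove three results.
\begin{itemize}
\item The number of episodes needed for a gradient estimate jumps by a factor $N$ at $s=k-\frac12$. Below this value, REINFORCE without a baseline is minimax optimal. For instance, with twice differentiable dynamics, learning the model gains the full factor $N$ at depth two and nothing at depth three.
\item A single episode gives a consistent estimate if and only if $s>k-\frac12$. We construct an estimator that is rate-optimal for $k-\frac12\le s\le k$. For $s\ge k$ its error is of the same order as that of RPG with exact Jacobians.
\item Real-analytic dynamics always have finite depth from a given initial state. One episode thus suffices for them in any dimension, controllable or not.
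\end{itemize}

\section{Related Work}

The closest earlier work is that of Munos \cite{munos}. He showed that the variance of likelihood ratio estimators diverges as the time step $\delta$ tends to zero, and that a recursion of the form \eqref{eq:rpg} below converges almost surely. He also proposed replacing the Jacobian by a least-squares fit to recent transitions, so the idea that one episode may suffice is his. Over a bounded number of steps, however, an affine fit leaves a residual of order $\delta^2$, while a direction of depth $j$ is explored only to order $\delta^j$. Our estimator handles every depth, and our lower bounds show that a condition tying smoothness to depth is unavoidable.

Levy and Ermon \cite{levy} fit time-varying linear models to several episodes, following \cite{levine}. Pfrommer et al.\ \cite{pfrommer} prove polynomial sample complexity for a method of this type, with continuous inputs and measurement noise. Recent work also treats continuous-time policy gradients from discrete data \cite{hernandez}. On the side of lower bounds, there are efficiency bounds for gradient estimation \cite{kallus}, minimax bounds for policy optimization \cite{cesani}, and bounds for noisy linear systems in which poor controllability makes learning hard \cite{tsiamis,ziemann}. In our setting the only noise comes from the initial state and the agent's own actions. To our knowledge, neither the threshold nor the rates were known.

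Several tools are classical. That one well-chosen input can distinguish analytic systems goes back to Sussmann \cite{sussmann}, and identification from rough inputs is studied in \cite{bailleul}. Our commutator words are a variant of Mal'cev's \cite{malcev}, analyzed with the Magnus expansion \cite{magnus}. The lower bounds use Le Cam's method with mixtures \cite{tsybakov}. Priors in which only a product of random signs is informative are familiar from semiparametric statistics \cite{robins}.

\section{Background}

We first fix notation, and then recall the two estimators that we compare.

\paragraph{Notations and definitions}
The state space is $\R^n$ and the action set $\mathcal A$ is finite. With $\delta=1/N$, an episode is generated by
\[
x_0\sim p_0,\qquad a_t\sim\pi_\phi(\cdot|x_t),\qquad x_{t+1}=T_{a_t}(x_t):=x_t+\delta f_{a_t}(x_t),\qquad 0\le t<N.
\]
The objective is $J(\phi)=\E\, r(x_N)$, and $J(\phi;x_0)$ is its value given $x_0$. The agent knows $\pi$ and $r$ and observes states and actions. It does not know the vector fields $f_a$. We fix $\phi$ and omit it when possible.

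For $s=i+\alpha$, with $i\geq 0$ an integer and $\alpha\in(0,1]$, let
\[
\|\psi\|_{C^i}=\max_{j\le i}\sup|D^j\psi|,\qquad
\|\psi\|_s=\|\psi\|_{C^i}+\sup_{x\ne y}\frac{|D^i\psi(x)-D^i\psi(y)|}{|x-y|^\alpha}.
\]
Derivatives in $x$ carry the operator norm. Matrices whose columns are indexed by parameters or by brackets carry the Frobenius norm.

\subsection{REINFORCE}
The estimator $r(x_N)\sum_t\nabla_\phi\log\pi(a_t|x_t)$ is unbiased. The scores are martingale differences, so its second moment is $O(N)$ when the reward and the scores are bounded. Accuracy $\eps$ is reached with $O(N\eps^{-2})$ episodes.

\subsection{Relaxed Policy Gradient}
Let $b=\sum_a\pi(a|\cdot)f_a$ and $h=\sum_af_a\nabla_\phi\pi(a|\cdot)^\top$. The relaxed trajectory $\bar x$ and its sensitivity $\bar z=\partial\bar x/\partial\phi$ solve
\[
\bar x'=b(\bar x),\qquad \bar z'=Db(\bar x)\bar z+h(\bar x),\qquad \bar x(0)=x_0,\quad\bar z(0)=0
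\]
on $[0,1]$. RPG tracks $\bar z$ along a sampled episode by
\begin{equation}\label{eq:rpg}
z_{t+1}=z_t+\delta\big[Df_{a_t}+f_{a_t}\nabla_x\log\pi(a_t|\cdot)^\top\big](x_t)\,z_t+\delta f_{a_t}(x_t)\nabla_\phi\log\pi(a_t|x_t)^\top
\end{equation}
and returns $z_N^\top\nabla r(x_N)$. The velocity $f_{a_t}(x_t)=(x_{t+1}-x_t)/\delta$ is observed, but $Df_{a_t}$ is not. Sampled episodes do not follow the relaxed dynamics, so we do not rely on the unbiasedness statement of \cite{levy}. All errors below are measured against the true gradient $\nabla J$.

\section{Episode Complexity of the Policy Gradient}

This section defines the class of tasks and states the main results.

\subsection{Depth of a task}
Write $[f,g]=Dg\,f-Df\,g$. For a word $I=a_1\cdots a_j$ of actions, let $f_I=[\cdots[f_{a_1},f_{a_2}],\dots,f_{a_j}]$. Let $B(x)$ be the matrix with columns $f_I(x)$, $1\le|I|\le k$.

For an integer $k\ge2$ and reals $s>1$ and $M\geq 2$, the class $\cC(k,s,M)$ consists of the tasks $(f,\pi,r,p_0)$, with any state and parameter dimensions, that satisfy the following.
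\begin{itemize}
\item[(A1)] \emph{Smoothness.} $|\mathcal A|\le M$, each $f_a$ is $C^{k-1}$, and $\|f_a\|_s\le M$.
\item[(A2)] \emph{Policy and reward.} $\|r\|_2\le M$ and $\pi$ is $C^1$ in $(x,\phi)$. For parameters near $\phi$ and all $a$, we have $\pi(a|\cdot)\ge1/M$, $\|\pi(a|\cdot)\|_2\le M$ and $\|\nabla_\phi\pi(a|\cdot)\|_1\le M$.
\item[(A3)] \emph{Depth.} For every $x_0$ in the support of $p_0$ and every $\tau\in[0,1]$, the columns of $\bar z(\tau)$ lie in the span of the left singular vectors of $B(\bar x(\tau))$ with singular value at least $1/M$.
\end{itemize}
Assumption (A3) holds if brackets of length at most $k$ uniformly span $\R^n$, which is H\"ormander's condition. It also allows directions that the policy cannot influence. A chain of $k$ integrators driven by $a=\pm1$ has depth $k$.

\subsection{Theoretical Guarantees}
Let $m^*(N,\eps)$ be the least number of independent episodes from which some estimator achieves $\E|\hat g-\nabla J|^2\le\eps^2$ on every task of $\cC(k,s,M)$. The estimator may be randomized and may know everything except $f$.

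In the next two theorems, $M\ge M_0(k,s)$, the constants $c,C>0$ depend only on $(k,s,M)$, and $N\ge C$.

\begin{thm}[Sharp Threshold]\label{th:threshold}
\leavevmode
\begin{enumerate}
\item If $s\ge k-\frac12$ and $CN^{-1/4}\le\eps\le c$, then $c\,\eps^{-2}\le m^*(N,\eps)\le C\eps^{-2}$.
\item If $s<k-\frac12$ and $0<\eps\le c$, then $cN\eps^{-2}\le m^*(N,\eps)\le CN\eps^{-2}$, and REINFORCE attains the upper bound.
\end{enumerate}
The lower bounds hold with two actions and a scalar parameter. One may take $n=k+2$, or else $n=k+O(\log(N/\eps))$ with $p_0$ supported in the unit ball.
\end{thm}
\begin{proof}See Appendix.\end{proof}

The factor $\eps^{-2}$ in the first part is the cost of sampling initial states. When the initial state is fixed, even this cost can disappear.

\begin{thm}[One Episode]\label{th:one}
Let $R_N$ be the minimax mean squared error for estimating $\nabla J$ from one episode, over the tasks of $\cC(k,s,M)$ with a deterministic initial state.
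\begin{enumerate}
\item If $s\ge k$, then $R_N\le C/N$.
\item If $k-\frac12\le s\le k$, then $cN^{2(k-s)-1}\le R_N\le CN^{2(k-s)-1}$.
\item If $s<k-\frac12$, then $R_N\ge c$. This holds even if the agent may ignore $\pi$ and choose its actions adaptively.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix.\end{proof}

RPG does not beat the order $1/N$ even with exact Jacobians. For $f_a=a=\pm1$, $x_0=0$, $r(x)=x^2/2$ on $[-1,1]$ and $\pi_\phi(a)=(1+a\tanh\phi)/2$ at $\phi=0$, it returns $x_N$, whose variance is $1/N$.

\paragraph{Origin of the threshold}
The following intuition guides both proofs. Reordering a few actions can move the state by $\delta^k$ in a direction of depth $k$. The velocity then changes by an amount of order $\delta^k$ that reveals the Jacobian in that direction. Past observations predict the velocity only up to $\delta^s$. An episode contains of order $N$ such experiments, so its total information is $N\delta^{2(k-s)}$, which is of order one at $s=k-\frac12$. Below the threshold each Jacobian is only faintly visible. The gradient involves \emph{products} of Jacobians from different times, and a product is far less visible than its factors. This is why the episode complexity jumps.

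\section{Bracket Policy Gradient}

We now construct the estimator behind the upper bounds, which we call Bracket Policy Gradient (BPG). In this section and the next, $s\ge k-\frac12$ and
\[
\alpha=\min(1,s-k+1)\in[\tfrac12,1].
\]

\subsection{Probing the dynamics}
Brackets are usually produced by running flows backwards, which an agent cannot do. We use pairs of forward words instead. For a word $w=a_1\cdots a_\ell$, let $T_w=T_{a_\ell}\circ\cdots\circ T_{a_1}$, and let $\mu(w)=(1+a_1)\cdots(1+a_\ell)$, a polynomial in noncommuting variables. For $I=a_1\cdots a_j$, let $[I]$ be the iterated commutator $[\cdots[a_1,a_2],\dots,a_j]$ of these variables. Define words $u_I,v_I$ recursively by
\[
u_a=a,\qquad v_a=\text{empty},\qquad u_{Ia}=u_I\,a\,v_I\,v_I\,u_I,\qquad v_{Ia}=v_I\,a\,u_I\,u_I\,v_I .
\]

\begin{lem}[Commutator Words]\label{lem:words}
$\mu(u_I)-\mu(v_I)$ equals $[I]$ plus terms of degree greater than $|I|$.
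\end{lem}
\begin{proof}See Appendix.\end{proof}

From a given state the agent can play only one of $u_I$ and $v_I$. It therefore needs a baseline, which we obtain by extrapolating from repetitions. For $|I|=j\le k$ and $c\in\mathcal A$, define the \emph{probes}
\[
W^+_{I,c}=(c\,u_I)^j\,c\,u_I\,c,\qquad W^-_{I,c}=(c\,u_I)^j\,c\,v_I\,c.
\]
Each has $j+2$ displayed copies of $c$. If a probe $W$ is played from $x$, let $y_0,\dots,y_{j+1}$ be the states at which these copies are played, and set
\[
\Delta_W\psi(x)=\sum_{l=0}^{j+1}(-1)^{j+1-l}\binom{j+1}{l}\psi(y_l).
\]
Both $\Delta_W\id(x)$ and $\Delta_Wf_c(x)$ can be computed from the observed states.

\begin{prop}[Probes]\label{prop:probe}
Uniformly in $x$, with $W^\pm=W^\pm_{I,c}$,
\begin{align}
-\delta^{-j}\Delta_{W^-}\id&=f_I+O(\delta^\alpha),\label{eq:p1}\\
\delta^{-j}(\Delta_{W^+}f_c-\Delta_{W^-}f_c)&=Df_c\,f_I+O(\delta^\alpha),\label{eq:p2}\\
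\delta^{-j}\Delta_{W^\pm}f_c&=O(\delta^{\alpha-1}).\label{eq:p3}
\end{align}
\end{prop}
\begin{proof}See Appendix.\end{proof}

\subsection{Estimator}
The agent never plays a probe on purpose. Let $L$ be the largest length of a probe, and cut the episode into $\lfloor N/L\rfloor$ blocks starting at the times $t_i=iL$. Define the likelihood ratio
\[
\Lambda_i(W)=\frac{\mathbf 1\{\text{block $i$ begins with }W\}}{\prod_{0\le l<|W|}\pi(a_{t_i+l}|x_{t_i+l})}.
\]
It is at most $M^L$, and it has mean one given the past. We form two matrices with columns indexed by $I$.
\begin{itemize}
\item Column $I$ of $\hat G_{i,c}$ is
$\delta^{-|I|}\big(\Lambda_i(W^+)\Delta_{W^+}f_c-\Lambda_i(W^-)\Delta_{W^-}f_c\big)(x_{t_i})$, where $W^\pm=W^\pm_{I,c}$. A term is observed whenever its weight is nonzero.
\item Fix an action $c_0$ and let $W=W^-_{I,c_0}$. Column $I$ of $\hat B_i$ is the value of $-\delta^{-|I|}\Delta_W\id$ in the most recent block \emph{before} $i$ that began with $W$. It is zero if there is no such block.
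\end{itemize}
For a matrix $B$, define the regularized inverse $B^\sharp=\varphi(B^\top B)B^\top$, where $\varphi(\lambda)=1/\max(\lambda,M^{-2})$. With $x=x_{t_i}$ and $a=a_{t_i}$, set
\begin{equation}\label{eq:coef}
\hat A_i=\sum_c\pi(c|x)\,\hat G_{i,c}\hat B_i^\sharp+f_a(x)\nabla_x\log\pi(a|x)^\top,\qquad
\hat h_i=f_a(x)\nabla_\phi\log\pi(a|x)^\top .
\end{equation}
BPG is then defined by
\begin{equation}\label{eq:bpg}
\hat z_0=0,\qquad\hat z_{i+1}=\hat z_i+L\delta\,(\hat A_i\hat z_i+\hat h_i),\qquad\hat g=\hat z_{\lfloor N/L\rfloor}^\top\nabla r(x_N).
\end{equation}

\begin{thm}[Bracket Policy Gradient]\label{th:bpg}
For every task in $\cC(k,s,M)$ and every $x_0$ in the support of $p_0$,
\[
\big|\E[\hat g\,|\,x_0]-\nabla J(\phi;x_0)\big|\le CN^{-\alpha/2},\qquad
\E\big[|\hat g-\nabla J(\phi;x_0)|^2\,\big|\,x_0\big]\le CN^{1-2\alpha},
\]
where $C$ depends only on $(k,s,M)$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

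\paragraph{Role of the likelihood ratio}
For $s<k$, a single $\hat A_i$ may have an error that diverges as $N\to\infty$. The weights $\Lambda_i$ make the divergent part a martingale difference, and the pathwise recursion averages it out. In RPG the score function only stands in for the derivative with respect to the action. Here likelihood ratios also supply the derivative with respect to the state.

\subsection{Extension to analytic dynamics}
Away from clipping and termination, the tasks used in \cite{levy} have analytic equations of motion. For such dynamics, (A3) is automatic.

\begin{prop}[Analytic Dynamics]\label{prop:analytic}
Let $x_0$ be deterministic and let (A2) hold for some constant. Suppose that the $f_a$ are bounded together with their derivatives of every order, and are real-analytic near the relaxed trajectory. Then the task belongs to $\cC(k,k,M)$ for some $k$ and $M$ independent of $N$. With these values, BPG has mean squared error $O(1/N)$ from one episode.
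\end{prop}
\begin{proof}See Appendix.\end{proof}

\section{Algorithm}

Algorithm~\ref{alg} performs gradient ascent with one episode per update. Each update takes time linear in $N$, in $n$ and in the number of parameters.

\begin{algorithm}[h]
\caption{Bracket Policy Gradient}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Inputs:} $k$, $M$, step size $1/\beta$, initial parameter $\phi_0$, number of episodes $m$.
\FOR{$l=0$ {\bfseries to} $m-1$}
\STATE Sample one episode with $\pi_{\phi_l}$. Set $\hat z\gets0$ and $\hat B\gets0$.
\FOR{each block $i$}
\STATE Compute $\hat A_i$ and $\hat h_i$ by \eqref{eq:coef}, and set $\hat z\gets\hat z+L\delta(\hat A_i\hat z+\hat h_i)$.
\STATE For each $I$ such that the block begins with $W^-_{I,c_0}$, refresh column $I$ of $\hat B$.
\ENDFOR
\STATE $\phi_{l+1}\gets\phi_l+\hat z^\top\nabla r(x_N)/\beta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose that $x_0$ is deterministic, that (A1)--(A3) hold for all $\phi$, and that $\nabla J$ is $\beta$-Lipschitz. Then $J(\phi+\hat g/\beta)\ge J(\phi)+(|\nabla J|^2-|\hat g-\nabla J|^2)/(2\beta)$. Summing over updates and applying Theorem~\ref{th:bpg} gives
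\[
\frac1m\sum_{l<m}\E|\nabla J(\phi_l)|^2\le\frac{4\beta M}{m}+CN^{1-2\alpha}.
\]
Up to the last term, this is the guarantee of gradient ascent with exact gradients.

\section{Limitations}

\paragraph{Limitations of the estimator}
BPG takes high-order differences and so needs exact observations. Its constants contain powers of $M^L$, and $L$ grows exponentially with $k$. It establishes what is statistically possible, and we make no claim about its empirical performance. For $s>k$ we have not determined the exact order of $R_N$.

\paragraph{Limitations of the lower bounds}
Theorem~\ref{th:threshold} concerns on-policy data and a worst-case $p_0$. Its hard tasks have many separated initial states, so that one episode provides no baseline for another. It does not apply to an agent that can restart from the same state. Theorem~\ref{th:one} uses a single initial state.

\paragraph{Limitations on policies and rewards}
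The reward is smooth and known, and action probabilities are bounded below. Annealing all the way to a deterministic policy is not covered.

\section{Discussion}

With discrete actions, the worst-case benefit of learning the dynamics is a factor $N$ or a constant, according to the sign of $s-k+\frac12$. When the dynamics are smooth enough, the randomness of the policy already performs the experiments needed to differentiate them, and the estimator only has to recognize these experiments. A natural next question is how the threshold moves when the observation noise decays with the time step.

\appendix
\section{Appendix}

Constants never depend on $N$ or on the dimensions. We use that $\|\psi\|_s\le C\|\psi\|_{s'}$ for $s\le s'$.

\subsection{Proof of Lemma~\ref{lem:words}}
The case $|I|=1$ is immediate. Let $|I|=j$, $u=u_I$ and $v=v_I$, and suppose that $Z=\mu(u)-\mu(v)$ equals $[I]$ plus terms of higher degree. Let $\bar v$ be the part of degree one of $\mu(v)$. Modulo terms of degree greater than $j+1$,
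\begin{align*}
\mu(uav)-\mu(vau)&=Z(1+a)\mu(v)-\mu(v)(1+a)Z\equiv\big[[I],a+\bar v\big],\\
\mu(vu)-\mu(uv)&=\mu(v)Z-Z\mu(v)\equiv-\big[[I],\bar v\big].
\end{align*}
Every $\mu(w)$ has constant term one. Hence $\mu(uav)\mu(vu)-\mu(vau)\mu(uv)$ is congruent to the sum of the two right-hand sides, which is $[Ia]$.\qed

\subsection{Proof of Proposition~\ref{prop:probe}}
We have $\|f_a\|_{k-1+\alpha}\le C$. Define operators
\[
X_a\psi=D\psi\,f_a,\qquad D_a\psi=\frac{\psi\circ T_a-\psi}{\delta}=\int_0^1 \big(D\psi\circ(\id+u\delta f_a)\big)f_a\,du .
\]
For $0\le i\le k-2$, the chain and product rules give
\begin{gather*}
\|D_a\psi\|_{i+\alpha}+\|X_a\psi\|_{i+\alpha}\le C\|\psi\|_{i+1+\alpha},\qquad
\|D_a\psi\|_{C^i}\le C\|\psi\|_{C^{i+1}},\\
\|(D_a-X_a)\psi\|_{C^i}\le C\delta^\alpha\|\psi\|_{i+1+\alpha}.
\end{gather*}
For the last bound, note that every term of the derivative contains either a factor $\delta$ or an increment of some $D^l\psi$, $l\le i+1$, over a distance $O(\delta)$.

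For $w=a_1\cdots a_\ell$, write $D_w=D_{a_1}\cdots D_{a_\ell}$, and define $X_w$ likewise. Since $D_a\id=X_a\id=f_a$, these bounds give, for $1\le|w|\le k$,
\begin{equation}\label{eq:short}
\|D_w\id\|_\alpha+\|X_w\id\|_\alpha\le C,\qquad D_w\id=X_w\id+O(\delta^\alpha).
\end{equation}
The second statement follows by replacing the factors one at a time. The $l$-th error term is $D_{a_1}\cdots D_{a_{l-1}}(D_{a_l}-X_{a_l})\psi$ with $\|\psi\|_{l+\alpha}\le C$.

Next, $\sup|\delta D_a\psi|$ is at most $C\delta^\alpha\|\psi\|_\alpha$ and at most $2\sup|\psi|$. So for nonempty words of bounded length,
\begin{equation}\label{eq:long}
\delta^{|w|}D_w\id=O\big(\delta^{\min(|w|,\,k+\alpha)}\big),\qquad
\delta^{|w|}D_wf_c=\delta^{|w|}D_{wc}\id=O\big(\delta^{\min(|w|,\,k-1+\alpha)}\big).
\end{equation}

The operator $K_w\psi=\psi\circ T_w$ is obtained from $\mu(w)$ by substituting $\delta D_a$ for each letter $a$. Substituting $X_a$ in $[I]$ and applying the result to $\id$ gives $f_I$. Lemma~\ref{lem:words}, \eqref{eq:short} and \eqref{eq:long} therefore yield
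\begin{equation}\label{eq:swap}
T_{u_I}-T_{v_I}=\delta^jf_I+O(\delta^{j+\alpha}),\qquad\|f_I\|_\alpha\le C .
\end{equation}

Now $\Delta_{W^+}=(K_{cu_I}-1)^{j+1}$ is a fixed integer combination of operators $\delta^{|w|}D_w$ with $|w|\ge j+1$. By \eqref{eq:long} and $j\le k$,
\begin{equation}\label{eq:plus}
\Delta_{W^+}\id=O(\delta^{j+\alpha}),\qquad\Delta_{W^+}f_c=O(\delta^{j-1+\alpha}).
\end{equation}
The two probes share $y_0,\dots,y_j$. With $y=T_c(y_j)=x+O(\delta)$, this gives
\[
\Delta_{W^+}\psi(x)-\Delta_{W^-}\psi(x)=\psi(T_{u_I}y)-\psi(T_{v_I}y).
\]
For $\psi=\id$, \eqref{eq:swap} and \eqref{eq:plus} give \eqref{eq:p1}. For $\psi=f_c$, \eqref{eq:swap} gives \eqref{eq:p2}, because $\|Df_c\|_\alpha\le C$ when $k\ge2$. Finally, \eqref{eq:p2} and \eqref{eq:plus} give \eqref{eq:p3}.\qed

\subsection{Proof of Theorem~\ref{th:bpg}}
All expectations are conditional on $x_0$. The increments $x_{t+1}-x_t-\delta b(x_t)$ are martingale differences of size $O(\delta)$, and $b$ is bounded and Lipschitz. So $d_t=\E|x_t-\bar x(t\delta)|^2$ satisfies $d_{t+1}\le(1+C\delta)d_t+C\delta^2$, and
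\begin{equation}\label{eq:lln}
\E|x_t-\bar x(t\delta)|^2\le C\delta .
\end{equation}
Let $\bar g=\bar z(1)^\top\nabla r(\bar x(1))$. We compare both $\nabla J(\phi;x_0)$ and $\hat g$ with $\bar g$.

\paragraph{The true gradient}
Let $V_N=r$ and $V_t(x)=\sum_a\pi(a|x)V_{t+1}(T_ax)$. Using $\sum_a\nabla_x\pi(a|x)=0$,
\begin{align}
\nabla V_t(x)={}&\sum_a\pi(a|x)\nabla V_{t+1}(T_ax)+\delta\sum_a\pi(a|x)Df_a(x)^\top\nabla V_{t+1}(T_ax)\nonumber\\
&+\delta\sum_a\nabla_x\pi(a|x)\int_0^1f_a(x)\cdot\nabla V_{t+1}(x+u\delta f_a(x))\,du.\label{eq:V}
\end{align}
Under a maximal coupling of $a\sim\pi(\cdot|x)$ and $a'\sim\pi(\cdot|x')$, we have $\E|T_ax-T_{a'}x'|\le(1+C\delta)|x-x'|$. By Jensen's inequality, the first sum in \eqref{eq:V} has $\|\cdot\|_\alpha$ norm at most $(1+C\delta)\|\nabla V_{t+1}\|_\alpha$. The other terms have norm at most $C\delta\|\nabla V_{t+1}\|_\alpha$. Hence $\|\nabla V_t\|_\alpha\le C$ for all $t$.

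Let $\lambda_t=\E\nabla V_t(x_t)$. Since $\|Db\|_\alpha+\|h\|_\alpha\le C$, equations \eqref{eq:lln} and \eqref{eq:V} and the policy gradient formula give
\begin{align*}
\lambda_t&=\lambda_{t+1}+\delta Db(\bar x(t\delta))^\top\lambda_{t+1}+O(\delta^{1+\alpha/2}),\\
\nabla J(\phi;x_0)&=\sum_{t}\E\sum_a\nabla_\phi\pi(a|x_t)\big(V_{t+1}(T_ax_t)-V_{t+1}(x_t)\big)
=\delta\sum_th(\bar x(t\delta))^\top\lambda_{t+1}+O(\delta^{\alpha/2}).
\end{align*}
By the first line and the equation for $\bar z$,
\[
\bar z((t+1)\delta)^\top\lambda_{t+1}-\bar z(t\delta)^\top\lambda_t=\delta h(\bar x(t\delta))^\top\lambda_{t+1}+O(\delta^{1+\alpha/2}).
\]
Summing over $t$ and using $\lambda_N=\nabla r(\bar x(1))+O(\delta^{1/2})$, we obtain
\begin{equation}\label{eq:true}
\nabla J(\phi;x_0)=\bar g+O(\delta^{\alpha/2}).
\end{equation}

\paragraph{The coefficients}
Let $\mathcal F_i$ be the history up to and including $x_{t_i}$. Write $\bar x_i=\bar x(t_i\delta)$ and $\bar z_i=\bar z(t_i\delta)$. The quantities $\Delta_Wf_c(x_{t_i})$ are $\mathcal F_i$-measurable, so Proposition~\ref{prop:probe} gives
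\[
\E[\hat G_{i,c}|\mathcal F_i]=(Df_c\,B)(x_{t_i})+O(\delta^\alpha),\qquad|\hat G_{i,c}|\le C\delta^{\alpha-1}.
\]
The matrix $\hat B_i$ is $\mathcal F_i$-measurable and bounded. Each block begins with a given probe with conditional probability at least $p=M^{-L}$. A column last refreshed $l$ blocks ago has error at most $C(l\delta)^\alpha$, and this event has probability at most $(1-p)^{l-1}$. A column has never been refreshed with probability at most $(1-p)^i$. Thus
\[
\E|\hat B_i-B(x_{t_i})|^2\le C\delta^{2\alpha}+C(1-p)^i .
\]
A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. So $B\mapsto B^\sharp$ is bounded and Lipschitz on bounded sets. Define
\[
A_i=\E[\hat A_i|\mathcal F_i],\qquad
\bar A_i=\sum_c\big(\pi(c|\cdot)Df_c\,BB^\sharp+f_c\nabla_x\pi(c|\cdot)^\top\big)(\bar x_i),\qquad
\gamma_i=\delta^{\alpha/2}+(1-p)^{i/2}.
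\]
Together with \eqref{eq:lln}, the bounds above show that
\begin{equation}\label{eq:A}
|A_i|+|\bar A_i|\le C,\qquad|\hat A_i|\le C\delta^{\alpha-1},\qquad\E|A_i-\bar A_i|^2\le C\gamma_i^2 .
\end{equation}
Also, $\hat h_i$ is bounded and $\E[\hat h_i|\mathcal F_i]=h(x_{t_i})$.

\paragraph{The recursion}
By (A3), $(BB^\sharp)(\bar x_i)\bar z_i=\bar z_i$. Hence $\bar A_i\bar z_i=Db(\bar x_i)\bar z_i$, and
\[
\bar z_{i+1}=\bar z_i+L\delta\big(\bar A_i\bar z_i+h(\bar x_i)\big)+O(\delta^{1+\alpha}).
\]
The error $e_i=\hat z_i-\bar z_i$ therefore satisfies $e_{i+1}=e_i+L\delta(A_ie_i+\rho_i+m_i)$, where
\[
\rho_i=(A_i-\bar A_i)\bar z_i+h(x_{t_i})-h(\bar x_i)+O(\delta^\alpha),\qquad
m_i=(\hat A_i-A_i)\hat z_i+\hat h_i-h(x_{t_i}).
\]
Here $\rho_i$ is $\mathcal F_i$-measurable with $\E|\rho_i|^2\le C\gamma_i^2$. Moreover $\E[m_i|\mathcal F_i]=0$ and $|m_i|\le C\delta^{\alpha-1}(1+|e_i|)$. It follows that
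\[
\E|e_{i+1}|^2\le(1+C\delta)\E|e_i|^2+C\delta\gamma_i^2+C\delta^{2\alpha}\big(1+\E|e_i|^2\big).
\]
Since $2\alpha\ge1$ and $\delta\sum_i\gamma_i^2\le C\delta^\alpha\le C\delta^{2\alpha-1}$, Gronwall's lemma gives $\E|e_i|^2\le C\delta^{2\alpha-1}\le C$.

For the mean,
\[
\E e_{i+1}=\E e_i+L\delta\big(\bar A_i\E e_i+\E[(A_i-\bar A_i)e_i]+\E\rho_i\big).
\]
The last two terms in the parenthesis are $O(\gamma_i)$, by Cauchy--Schwarz and \eqref{eq:A}. Hence $|\E e_i|\le C\delta\sum_l\gamma_l\le C\delta^{\alpha/2}$.

At the final block,
\[
\hat g-\bar g=e^\top\nabla r(\bar x(1))+\hat z^\top\big(\nabla r(x_N)-\nabla r(\bar x(1))\big)+O(\delta).
\]
The middle term is at most $C|e|+C|x_N-\bar x(1)|$ in norm, and its mean is $O(\delta^{1/2})$ by Cauchy--Schwarz. Combining this with \eqref{eq:true} proves both claims.\qed

\subsection{Proof of Proposition~\ref{prop:analytic}}
Let $U$ be a neighborhood of the relaxed trajectory on which the fields are analytic. Nagano's theorem \cite{nagano} states that $U$ is partitioned into connected immersed submanifolds, called leaves, whose tangent space at each point $x$ is the span of all the $f_I(x)$.

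For every $\phi$, the field $b$ is tangent to the leaves. By uniqueness of solutions, the leaf containing $\bar x(\tau)$ is locally constant in $\tau$. So $\bar x$ is an integral curve within one leaf, of dimension $d$ say. Differentiable dependence on $\phi$ within that leaf shows that the columns of $\bar z(\tau)$ are tangent to it.

Near each $\tau$, some $d$ brackets are independent. By compactness there is a $k\ge2$ such that the range of $B(\bar x(\tau))$ is the whole tangent space for all $\tau$. If $d=0$, then $\bar z=0$. Otherwise the $d$-th singular value is continuous and positive, and hence bounded below. In both cases (A1)--(A3) hold with $s=k$ for $M$ large. Theorem~\ref{th:bpg} now applies with $\alpha=1$.\qed

\subsection{Hard tasks}
Fix $\alpha\in(0,1]$, an integer $\nu\ge1$ and an amplitude $\eta\in(0,1]$. In this subsection constants depend only on $(k,\alpha,\nu)$, and $N\ge C$.

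Sequences are indexed by $t\in\mathbf Z$, and bounds on them are meant for $|t|\le3N$. Write $\partial y_t=(y_{t+1}-y_t)/\delta$. Define $\|y\|_{i+\alpha}$ as for functions, with $\partial$ in place of $D$ and with distance $\delta|t-u|$. We use the Leibniz rule $\partial(yy')_t=y_{t+1}\partial y'_t+y'_t\partial y_t$.

\paragraph{The signal}
Let $a_t=\pm1$ for $0\le t<N$, and $a_t=0$ otherwise. Let $\xi^1,\dots,\xi^k$ vanish for $t\le0$ and solve $\partial\xi^1=a$, $\partial\xi^{j+1}=\xi^j$.

Fix smooth, nonzero functions $\kappa_1,\dots,\kappa_\nu\ge0$, supported in disjoint closed subintervals of $(\frac12,1)$ and ordered from left to right. For $S\subset\{1,\dots,\nu\}$, put $\kappa^S=\eta\sum_{i\in S}\kappa_i$ and $\kappa^S_t=\kappa^S(t\delta)$. Let $y^S$ vanish for $t\le0$ and solve $\partial y^S=\xi^{k-1}+\kappa^Sy^S$. Define
\[
e^i=y^{\{i\}}-\xi^k,\qquad\Psi^S_t=\prod_{u<t}(1+\delta\kappa^S_u)-1 .
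\]
Then $\partial e^i=\kappa^{\{i\}}(\xi^k+e^i)$. Thus $e^i$ is zero before the $i$-th interval and constant after it.

For $i\in S$, the sequence $e^i+e^i_N\Psi^{S\cap(i,\nu]}$ solves $\partial e=\kappa^Se+\kappa^{\{i\}}\xi^k$, as one checks before, during and after that interval. By linearity,
\begin{equation}\label{eq:super}
y^S=\xi^k+\sum_{i\in S}\big(e^i+e^i_N\Psi^{S\cap(i,\nu]}\big).
\end{equation}

\paragraph{The offset}
Let $N'$ be the power of two in $[N,2N)$. Let $Q$ range over the dyadic subintervals of $[0,N']$ of length $|Q|\ge2$. Let $\psi_Q$ be the sequence that vanishes for $t\le0$ and for which $\partial^k\psi_Q$ is the tent of height one on $Q$.

The tents form a basis of the sequences supported in $(0,N')$, and $Z^i=\partial^ke^i$ is such a sequence. Therefore
\begin{equation}\label{eq:tent}
e^i=\sum_Qc_{i,Q}\psi_Q,\qquad c_{i,Q}=Z^i_{\mathrm{mid}(Q)}-\tfrac12\big(Z^i_{\mathrm{left}(Q)}+Z^i_{\mathrm{right}(Q)}\big).
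\end{equation}
For numbers $\zeta_{i,Q},\zeta_{S'}\in[-1,1]$, where $S'$ ranges over subsets of $\{1,\dots,\nu\}$, set
\[
o=\sum_{i,Q}\sigma_Q\zeta_{i,Q}\psi_Q+\sum_{S'}\zeta_{S'}\Psi^{S'},\qquad\sigma_Q=\delta^\alpha|Q|^{\alpha/2}.
\]
Between times $t$ and $u$, the $k$-th difference of the first sum changes by at most
\[
2\nu\sum_{\ell=2,4,\dots}\delta^\alpha\ell^{\alpha/2}\min(1,|t-u|/\ell)\le C\delta^\alpha|t-u|^{\alpha/2}\le C|\delta(t-u)|^\alpha .
\]
The differences of $\Psi^{S'}$ up to order $k+1$ are bounded, since $\partial\Psi^{S'}=\kappa^{S'}(1+\Psi^{S'})$. Hence $\|o\|_{k+\alpha}\le C$.

Let $\theta=\partial o-\kappa^So$. Then $\|\theta\|_{k-1+\alpha}\le C$, and $x=y^S+o$ solves $\partial x=\xi^{k-1}+\kappa^Sx+\theta$ with $x_0=0$.

We extend $\theta$ to a smooth function by a standard local interpolation (cf.\ \cite{favard}). Let $P_t$ be the polynomial of degree less than $k$ with $P_t(u\delta)=\theta_u$ for $t\le u<t+k$. On $[t\delta,(t+1)\delta]$ set
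\[
\theta(\tau)=P_t(\tau)+\chi(\tau/\delta-t)\,(P_{t+1}-P_t)(\tau),
\]
where $\chi$ is smooth, equal to $0$ near $0$ and to $1$ near $1$. Since $P_{t+1}-P_t=\delta^k\partial^k\theta_t\binom{\tau/\delta-t-1}{k-1}$, we get
\[
\theta^{(k-1)}(\tau)=\partial^{k-1}\theta_t+(\partial^{k-1}\theta_{t+1}-\partial^{k-1}\theta_t)\,\chi_1(\tau/\delta-t),
\]
where $\chi_1$ is a fixed smooth function with $\chi_1(0)=0$ and $\chi_1(1)=1$. This is $\alpha$-H\"older with constant $C$ on $[-1,2]$, and $\theta$ vanishes near $-1$. After multiplying by a cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$, we have $\|\theta\|_{k-1+\alpha}\le C$ on $\R$.

\paragraph{The tasks}
Let $\Omega\subset\R^q$ be a finite $\frac12$-separated set of \emph{contexts}. Give each $\omega\in\Omega$ its own set $S_\omega$ and its own array $\zeta$, and hence its own $\theta_\omega$. The state is $(\omega,\tau,x^1,\dots,x^k)$, and $p_0$ is uniform on $\Omega\times\{0\}$. For $\omega\in\Omega$ and $a=\pm1$, set
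\[
f_a=\big(0,\ 1,\ a,\ x^1,\dots,x^{k-2},\ x^{k-1}+\kappa^{S_\omega}(\tau)x^k+\theta_\omega(\tau)\big).
\]
Take $r=x^k$ and $\pi_\phi(a)=(1+a\tanh\phi)/2$, at $\phi=0$.

To define $f_a$ for all contexts, multiply the two terms that depend on $\omega$ by a radial bump of radius $\frac14$ around $\omega$, and sum over $\Omega$. Along every true or relaxed trajectory, $(x^1,\dots,x^k)$ stays in a ball of radius $C$. Multiply $r$ and the terms linear in $x$ by a cutoff that equals one on a larger ball.

These tasks belong to $\cC(k,k-1+\alpha,M_0)$ for a constant $M_0$. Indeed, (A1) and (A2) hold by construction. For (A3), let $\mathbf e_j$ be the direction of $x^j$. Along the relaxed trajectory, $f_+-f_-=2\mathbf e_1$, $[f_+,f_-]=2\mathbf e_2$, and $[\mathbf e_j,f_+]=\mathbf e_{j+1}$ for $j<k$. The field $f_+$ is bounded and has $\tau$-component one. So $B$ has range $\{0\}\times\R^{k+1}$, which contains $\bar z$, and its nonzero singular values are at least $c$.

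\paragraph{The prior}
Draw the $\zeta$'s independently with density $\cos^2(\pi u/2)$ on $[-1,1]$. Call $(-1)^{\nu-|S|}$ the \emph{parity} of $S$. Let $P_\pm$ be the law of an episode from a given context when $S$ is uniform among the sets of parity $\pm1$. For two laws with densities $p$ and $p'$, write
\[
H^2=\int(\sqrt p-\sqrt{p'})^2,\qquad d_\triangle=\int\frac{(p-p')^2}{p+p'} .
\]
Then $\mathrm{TV}^2\le H^2\le d_\triangle\le2H^2$. Moreover, $H$ is a metric, and $H^2$ is jointly convex and subadditive over products \cite{tsybakov}. The derivative of the square root of the density of $\zeta$ has squared $L^2$ norm $\pi^2/4$, so
\begin{equation}\label{eq:shift}
H^2(\zeta,\zeta+u)\le3u^2 .
\end{equation}

\begin{lem}\label{lem:hard}
The gradient from a context is a bounded function $G(S)$ that does not depend on the offset. Let $\Gamma$ be its mean over sets of parity $+1$ minus its mean over sets of parity $-1$. Then
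\[
\Gamma\ge c\,\eta^\nu,\qquad H^2(P_+,P_-)\le C\eta^2\delta+C\big(\eta^2\delta^{1-2\alpha}\big)^\nu .
\]
\end{lem}

\begin{proof}
\emph{Separation.} The return is $y^S_N+o_N$, and $y^S_N$ is linear in the actions. So $G(S)$ is the value of $y^S_N$ when all actions equal one:
\[
G(S)=\delta^k\sum_{0\le t<N}\binom t{k-1}\prod_{i\in S}\Pi_i(t),\qquad\Pi_i(t)=\prod_{u>t}\big(1+\delta\kappa^{\{i\}}_u\big)\ge1 .
\]
Hence $\Gamma=2^{1-\nu}\delta^k\sum_t\binom t{k-1}\prod_{i\le\nu}(\Pi_i(t)-1)$. All terms are nonnegative, and $\Pi_i(t)-1\ge c\eta$ for $t\le N/2$. This gives the first claim.

\emph{Size of the signal.} Let $\|\cdot\|^*$ denote the H\"older norms of random sequences, with absolute values replaced by $L^2$ norms. The actions are independent signs, so $\|\xi^k\|^*_{k-1/2}\le C\sqrt\delta$.

Gronwall's lemma applied to $\partial e^i=\kappa^{\{i\}}(\xi^k+e^i)$ gives $\|e^i_t\|_{L^2}\le C\eta\sqrt\delta$. By the Leibniz rule and induction, the same bound holds for $\partial^je^i$, $j\le k$. One more application of the rule gives $\|\partial e^i\|^*_{k-1/2}\le C\eta\sqrt\delta$. In particular,
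\[
\|Z^i_t-Z^i_u\|_{L^2}\le C\eta\delta|t-u|^{1/2}.
\]
Each $c_{i,Q}$ is linear in the actions, so Khintchine's inequality gives $\|c_{i,Q}\|_{L^{2\nu}}^2\le C\eta^2\delta^2|Q|$. The quantity $\Sigma_i=\sum_Qc_{i,Q}^2/\sigma_Q^2$ therefore satisfies
\begin{equation}\label{eq:info}
\|\Sigma_i\|_{L^\nu}\le C\sum_{\ell=2,4,\dots}\frac{N'}{\ell}\cdot\frac{\eta^2\delta^2\ell}{\delta^{2\alpha}\ell^\alpha}\le C\eta^2\delta^{1-2\alpha}.
\end{equation}

\emph{Reduction.} Define
\[
Y_{i,Q}=\zeta_{i,Q}+\mathbf 1_{i\in S}\,\frac{c_{i,Q}}{\sigma_Q},\qquad
Y_{S'}=\zeta_{S'}+\sum_{i\in S:\ S\cap(i,\nu]=S'}e^i_N .
\]
By \eqref{eq:super} and \eqref{eq:tent},
\[
y^S+o=\xi^k+\sum_{i,Q}\sigma_QY_{i,Q}\psi_Q+\sum_{S'}Y_{S'}\Psi^{S'}.
\]
The episode is thus a fixed function of the actions and the $Y$'s, and it suffices to bound the distance between the laws of these variables.

Replace each $Y_{S'}$ by $\zeta_{S'}$. By \eqref{eq:shift} and convexity, this moves each of the two laws by at most $C\sum_i\E(e^i_N)^2\le C\eta^2\delta$ in $H^2$. The $\zeta_{S'}$ are independent of everything else and can then be dropped. It remains to compare the laws $R_\pm$ of the actions and the $Y_{i,Q}$.

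\emph{Parity.} Given the actions and $S$, the arrays $(Y_{i,Q})_Q$ are independent across $i$. Let $p_i^1$ and $p_i^0$ be the densities of the $i$-th array when $i\in S$ and when $i\notin S$. Put $\bar p_i=(p_i^1+p_i^0)/2$ and $d_i=(p_i^1-p_i^0)/2$.

Given the actions, $R_\pm$ has density $\prod_i\bar p_i\pm\prod_id_i$. By \eqref{eq:shift}, $\int d_i^2/\bar p_i\le H^2(p_i^0,p_i^1)\le3\Sigma_i$. H\"older's inequality and \eqref{eq:info} now give
\[
H^2(R_+,R_-)\le d_\triangle(R_+,R_-)=2\,\E\prod_i\int\frac{d_i^2}{\bar p_i}\le C\big(\eta^2\delta^{1-2\alpha}\big)^\nu .
\]
The triangle inequality for $H$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:threshold}}
\paragraph{Upper bounds}
REINFORCE gives the upper bound in part 2. For part 1, average BPG over $m$ episodes. The gradients $\nabla J(\phi;x_0)$ are bounded and $\alpha\ge\frac12$, so Theorem~\ref{th:bpg} bounds the mean squared error by $C/m+CN^{-1/2}$.

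\paragraph{Lower bounds}
Take $\eta=1$. In part 2, choose $\alpha\in(0,\frac12)$ with $s\le k-1+\alpha$, and let $\nu=\lceil1/(1-2\alpha)\rceil$. Lemma~\ref{lem:hard} gives $d_\triangle(P_+,P_-)\le C/N$. In part 1, take $\nu=1$ and $o=0$. The derivatives of $f$ of each order are then bounded, and trivially $d_\triangle(P_+,P_-)\le2$. In both cases $\Gamma\ge c$, and it suffices to show that accuracy $\eps$ from $m$ episodes forces
\begin{equation}\label{eq:goal}
m\,\eps^2\,d_\triangle(P_+,P_-)\ge c.
\end{equation}

Let $\eps'=10\eps/\Gamma$, which is at most one for $\eps\le c$. Let $|\Omega|=\lceil C(m^2+\eps^{-2})\rceil$. Under hypothesis $\pm$, draw the data of the contexts independently. Each $S_\omega$ has parity $+1$ with probability $(1\pm\eps')/2$, and is uniform given its parity.

The gradient is $|\Omega|^{-1}\sum_\omega G(S_\omega)$. Its means under the two hypotheses differ by $\eps'\Gamma=10\eps$. By Chebyshev's inequality, it lies within $\eps$ of its mean with probability at least $0.99$. An estimator with mean squared error at most $\eps^2$ lies within $3\eps$ of the gradient with probability at least $8/9$. Choosing the nearer mean is then a test that errs with probability at most $0.13$ under each hypothesis. So the two laws of the data are at total variation distance at least $0.74$.

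On the other hand, the $m$ sampled contexts are distinct with probability at least $0.99$. Given distinct contexts, the episodes are independent with law
\[
\tilde P_\pm=\tfrac12(P_++P_-)\pm\tfrac{\eps'}2(P_+-P_-),\qquad d_\triangle(\tilde P_+,\tilde P_-)=\eps'^2d_\triangle(P_+,P_-).
\]
Hence $0.74\le0.01+\big(m\eps'^2d_\triangle(P_+,P_-)\big)^{1/2}$, which is \eqref{eq:goal}.

For the dimensions, we may take $\Omega\subset\mathbf Z$, so that $n=k+2$. Alternatively, a volume argument shows that the unit ball of $\R^q$ contains $2^q$ points that are $\frac12$-separated. Only $m\le N/\eps^2$ needs to be considered, so $q=O(\log(N/\eps))$ suffices.\qed

\subsection{Proof of Theorem~\ref{th:one}}
The upper bounds follow from Theorem~\ref{th:bpg}. For the lower bounds, take one context and $\nu=1$. The two hypotheses are then $S=\emptyset$ and $S=\{1\}$, and their gradients differ by $\Gamma\ge c\eta$.

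\paragraph{Part 2}
Let $\alpha=s-k+1$ and $\eta=c_1\delta^{\alpha-1/2}$. For $c_1$ small, Lemma~\ref{lem:hard} gives $\mathrm{TV}(P_+,P_-)\le\frac12$. Every estimator therefore errs by at least $\Gamma/2$ with probability at least $\frac14$ on some task. Hence $R_N\ge c\,\delta^{2\alpha-1}=cN^{2(k-s)-1}$.

\paragraph{Part 3}
Choose $\alpha\in(0,\frac12)$ with $s\le k-1+\alpha$. To handle adaptive actions we use an offset that is revealed one step at a time. Let $o$ vanish for $t\le0$, with $\partial^{k+1}o_t=\delta^{-1/2}\zeta_t$ for $0\le t<N$ and $\partial^{k+1}o_t=0$ otherwise. The $\zeta_t$ are independent with the same density as before.

The sequence $\partial^ko$ is a normalized random walk with bounded, centered steps. By Kolmogorov's continuity criterion, $\|o\|_{k+\alpha}\le C$ with probability at least $\frac78$. On this event, the construction above gives a task in the class. Off it, we define the observed last coordinate by the same formula $y^S+o$.

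The sequence $\partial^{k+1}e^1=\partial^k\big(\kappa^{\{1\}}(\xi^k+e^1)\big)$ is bounded by $C\eta$ for every choice of actions. Its value at time $t$ depends only on $a_0,\dots,a_t$. Immediately after $a_t$ is chosen, reveal to the agent
\[
O_t=\sqrt\delta\,\partial^{k+1}(y^S+o-\xi^k)_t=\zeta_t+\mathbf 1_{1\in S}\sqrt\delta\,\partial^{k+1}e^1_t .
\]
The actions and $O_0,\dots,O_t$ determine the states up to time $t+1$, so this can only help the agent.

Given any history, \eqref{eq:shift} bounds $H^2$ between the two laws of $O_t$ by $C\eta^2\delta$. The agent's rule for choosing actions is the same under both hypotheses. Integrating out one step at a time, the Hellinger affinity $1-H^2/2$ of the full transcripts is at least $(1-C\eta^2\delta)^N\ge1-C\eta^2$.

For a small constant $\eta$, the total variation distance is thus at most $\frac14$, and the two error probabilities of any test sum to at least $\frac34$. Removing the exceptional offsets leaves a sum of at least $\frac12$. So on some task in the class, the estimator errs by at least $\Gamma/2\ge c$ with probability at least $\frac14$.\qed

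\end{document}
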